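# Low-rank MDPs with Concave Action Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC bounds for low-rank Markov decision processes (MDPs) with actions in an $m$-dimensional cube rely on smoothness, and their exponents grow with $m$. Embeddings that are concave in the action have been suggested as a way to make planning tractable. We ask whether concavity also makes learning tractable, and show that the answer depends on which value functions have concave Bellman backups. If only the optimal one does, $2^{\Omega(\min(m,H))}$ samples are needed at horizon $H$, even with $O(m)$ states and a generative model. If every policy's value function does, polynomially many samples suffice with exploratory resets, but $m^{\Omega(\log m)}$ are needed online. If every function between zero and a known upper bound does, an online algorithm with a maximum likelihood oracle succeeds with polynomial samples and time, without smoothness or reachability. Reward-agnostic learning remains exponentially hard even then.

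## 1 INTRODUCTION

Many applications of reinforcement learning (RL) combine rich observations with a large number of continuous controls. Low-rank MDPs address the first difficulty: algorithms such as FLAMBE (Agarwal et al., 2020) learn a representation and explore at a cost independent of the number of states. Bennett, Kallus and Oprescu (2024) extended these guarantees to actions in an $m$-dimensional cube, assuming Hölder smoothness in the action. Their FLAMBE bound for unrestricted policies raises $1/\epsilon$ to a power of at least $10+5m$. At a fixed order of smoothness, an exponent growing with $m$ is unavoidable (see Haußmann et al., 2026).

In discussing implementation, Bennett et al. observe that the planning step $\max_a w^\top\phi(s,a)$ is a convex program when the embedding $\phi$ is concave in $a$ and $w\ge 0$. They leave the sign condition to be checked for each problem. A concave function can also be maximized from polynomially many noisy evaluations, so their suggestion raises a statistical question. *Does the concavity that makes planning easy also remove the curse of action dimension from learning, and for which $w$ must it hold?*

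Each $w$ represents the Bellman backup of a value function. We study three families of value functions and two ways of accessing the MDP, and decide in each case whether polynomial sample complexity is possible.

| Backups are concave for | With exploratory resets | Online |
|---|---|---|
| the optimal value function | $2^{\Omega(\min(m,H))}$ (Theorem 1) | $2^{\Omega(\min(m,H))}$ (Theorem 1) |
| every policy's value function | polynomial (Theorem 3) | $m^{\Omega(\log m)}$ (Theorem 2) |
| every function between $0$ and a known upper bound | polynomial (Theorem 4) | polynomial (Theorem 4) |

The exponents of the polynomials are absolute constants. The last row includes smooth low-rank MDPs with a sufficiently strong quadratic action cost. Its guarantee requires knowing the reward during exploration (Theorem 5).

### 1.1 Related Work

**Low-rank MDPs.** The bounds of Agarwal et al. (2020), Cheng et al. (2023) and Mhammedi et al. (2023) scale with the number of actions. Agarwal and Zhang (2022) allow large action sets when Bellman errors embed linearly in a space of small effective dimension, which concavity does not provide. Foster et al. (2021) treat concave bandits, the one-step case of our problem. We know of no earlier result that obtains polynomial dependence on $m$ from concavity in online low-rank MDPs.

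**Concave action values.** Amos et al. (2017) build concavity into $Q$-networks. Bhandari and Russo (2024) use such structure to prove global optimality of policy gradient methods under exploratory initial distributions. For finite horizons, they rule out spurious stationary points using a condition on $Q^*$ alone. Theorem 1 shows that concavity of $Q^*$ gives no polynomial sample bound.

**Lower bounds.** Geometrically shrinking signals appear in Weisz et al. (2021), and transitions that rarely reach late steps appear in Wang et al. (2021). Both concern linear $Q^*$ and use exponentially many states. We combine these devices with the sensitivity of convex optimization to small perturbations (Belloni et al., 2015; Risteski and Li, 2016), and need only $2m+3$ states. Theorem 2 contrasts with the linear case, where realizability of every $Q^\pi$ permits sample-efficient online learning (Weisz et al., 2023).

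**Algorithmic tools.** We use the gradient estimator of Flaxman et al. (2005), the backward policy search of Bagnell et al. (2003), and the optimism of R-max (Brafman and Tennenholtz, 2002). Lemmas 1 and 2 and Theorem 3 are routine adaptations of known arguments. Exploration through estimated state densities appears in Huang et al. (2023), and arguments based on a dominating measure appear in Xie et al. (2023) and Amortila et al. (2024). The new step in Theorem 4 is to obtain optimism although the learned model is accurate only at the actions queried.

### 1.2 Overview of Paper

Section 2 gives the setting and Section 3 the two main lower bounds. Section 4 develops error bounds under concavity. Section 5 applies them to online exploration, and Section 6 concludes. The proofs are in Appendix A.

### 1.3 Notation

We write $[k]=\{0,\dots,k-1\}$ and $x_+=\max(x,0)$. For $a,b\in\mathbb R^m$, the *normalized* inner product and norm are $\langle a,b\rangle=a^\top b/m$ and $|a|=\langle a,a\rangle^{1/2}$. We identify state distributions with their densities under a base measure, which we omit from integrals.

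## 2 LOW-RANK MDP SETTING

An MDP has states $\mathcal S$, actions $\mathcal A=[-1,1]^m$, an initial density $\rho$, and transition densities $T_h$ and known bounded rewards $R_h$ for $h\in[H]$. The reward is *sparse* if $R_h\ge0$ and $\sum_h\sup R_h\le1$.

Policies are Markov and may be randomized. We write $V_h^\pi$ and $Q_h^\pi$ for the value functions of $\pi$, $V(\pi)$ for its expected return, and $p_h^\pi$ for its state density at step $h$. We assume that a measurable deterministic optimal policy $\pi^*$ exists, and mark its quantities with a star. The *backup* of a function $V$ is

$$\mathcal B_hV(s,a)=R_h(s,a)+T_hV(s,a),\qquad T_hV(s,a)=\int T_h(s'\mid s,a)V(s').$$

**Definition 1** (Low-rank MDP). An MDP has rank $d$ if $T_h(s'\mid s,a)=\phi_h^*(s,a)^\top\psi_h^*(s')$ for embeddings in $\mathbb R^d$ with $\|\phi_h^*\|_2\le1$ and $\|\int\psi_h^*g\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$.

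**Assumption 1** (Realizability). The learner knows finite classes $\Phi$ and $\Psi$, normalized as above, that contain all $\phi_h^*$ and $\psi_h^*$.

The *MLE oracle* maximizes the likelihood of a set of transitions over the pairs in $\Phi\times\Psi$ that define transition densities.

An *online* learner runs episodes from $\rho$. With *exploratory resets*, it may also start at any step $h$ from a distribution $\nu_h$ satisfying $p_h^*\le\Lambda\nu_h$, for a known $\Lambda$. A *generative model* samples from any requested $T_h(\cdot\mid s,a)$. On a finite state space it provides exploratory resets with $\Lambda=|\mathcal S|$.

## 3 LIMITATIONS OF CONCAVE ACTION VALUES

In a low-rank MDP, $Q_h^*=R_h+\phi_h^{*\top}w_h^*$ with $w_h^*=\int\psi_h^*V_{h+1}^*$. Suppose the reward and the coordinates of $\phi_h^*$ are concave in $a$, and $w_h^*\ge0$. Then every maximization in exact dynamic programming is a convex program. This does not suffice for learning.

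**Theorem 1.** Let $A\ge2$, $H\ge3$ and $m\ge20000A^4$. There is a family of MDPs with $2m+3$ states and a common sparse reward such that:

1. Assumption 1 holds with $d=2m+4$ and $|\Phi|,|\Psi|\le H2^m$.
2. The reward does not depend on $a$, every $\phi\in\Phi$ is coordinatewise concave in $a$, and $w_h^*\ge0$ for all $h$. In particular, every $Q_h^*(s,\cdot)$ is concave.
3. Any learner that finds a $1/(750A^2)$-optimal policy with probability at least $1/2$ in every member needs at least
$$\tfrac14\min\left\{A^H,\ e^{m/(20000A^4)}\right\}-2$$
calls to a generative model.

Taking $A=2$ gives $2^{\Omega(\min(m,H))}$ at constant accuracy. Taking $A=m^{1/8}$ gives $\Omega(m^{H/8})$ for fixed $H$, at accuracy of order $m^{-1/4}$.

The mechanism is extrapolation. Small value differences at the next step give $Q^*$ a steep slope in a hidden direction. Concavity allows that slope to continue into an exponentially small cap of actions, where it produces value differences about $A$ times larger.

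One might instead require concavity for every policy. This is enough with resets (Theorem 3), but not online.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. For all large $m$, there is a family of MDPs with $2m+3$ states, horizon $H=O(\log m)$ and a common sparse reward such that:

1. Assumption 1 holds with $d=2m+3$, $|\Phi|\le H2^m$ and $|\Psi|=1$.
2. $Q_h^\pi(s,\cdot)$ is concave for every $\pi$, $h$ and $s$.
3. Any online learner that finds an $m^{-2/7}$-optimal policy with probability at least $1/2$ in every member needs $m^{c\log m}$ episodes.

## 4 ERROR BOUNDS WITH CONCAVE BACKUPS

Analyses based on smoothness transfer a model's error from uniform actions to all actions. Errors between concave functions need not be concave, so we instead control them along the queries of an optimizer.

### 4.1 Optimizing with Inexact Values

Fix $\gamma\in(0,1)$ and $B\ge1$, and set
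$$N=\lceil m^3\gamma^{-6}\rceil,\qquad P=3m\gamma^{-2}.$$
Starting from $x_0=0$, repeat the following for $i\in[N]$.

1. Draw a uniform coordinate $j_i$, a uniform sign $\sigma_i$, and a uniform point $u_i$ of the facet $\{u\in\mathcal A:u_{j_i}=\sigma_i\}$. These draws are independent of the past.
2. Query $a_i=x_i+\gamma^2u_i$ and receive an arbitrary answer $y_i\in[-B,B]$.
3. Add $\sigma_iy_i\sqrt m/(B\sqrt N)$ to coordinate $j_i$ of $x_i$, and project onto $(1-\gamma)\mathcal A$ to obtain $x_{i+1}$.

For a function $f$ on $\mathcal A$, define
$$\operatorname{err}(f)=\frac1N\sum_i|y_i-f(a_i)|,\qquad \operatorname{gap}(f)=\sup f-\frac1N\sum_if(a_i)+\operatorname{err}(f).$$

**Lemma 1.** Every concave $f:\mathcal A\to[-B,B]$ fixed before the run satisfies
$$\mathbb E\operatorname{gap}(f)\le7B\gamma+P\,\mathbb E\operatorname{err}(f).$$

The answers need not have been intended for $f$. We will also apply the lemma to a function that the learner cannot evaluate.

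### 4.2 Optimizing at All States

**Lemma 2.** Let $\mathcal D$ be a distribution of state-action pairs, $V:\mathcal S\to[0,1]$ and $\zeta\in(0,1)$. Consider i.i.d. tuples $(s,a,s',Y)$ with $(s,a)\sim\mathcal D$, $s'\sim T_h(\cdot\mid s,a)$, $Y\in[0,1]$ and $\mathbb E[Y\mid s,a,s']=V(s')$. Under Assumption 1, a polynomial-time procedure FIT uses one MLE call and $O(d^2\zeta^{-4}+\zeta^{-2}\log|\Phi||\Psi|)$ tuples. It returns a kernel $\hat T=\hat\phi^\top\hat\psi$, a vector $\hat w$ and a density $\hat p$ such that each of
$$\mathbb E_{\mathcal D}\|\hat T(\cdot\mid s,a)-T_h(\cdot\mid s,a)\|_1,\qquad \mathbb E_{\mathcal D}|\hat\phi^\top\hat w-T_hV|,\qquad \|\hat p-\mathbb E_{\mathcal D}T_h(\cdot\mid s,a)\|_1$$
has expectation at most $\zeta$.

From now on, let $B=1+\max_h\sup|R_h|$. The procedure SWEEP$(h,\nu,Y)$ runs the optimizer at all states with shared random draws, so that query $i$ is a function $a_i(s)$. To answer it, SWEEP calls FIT with $s\sim\nu$, $a=a_i(s)$ and labels $Y$. This yields $\hat T_i$, $\hat\phi_i$ and $\hat w_i$, and the answer is
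$$y_i(s)=R_h(s,a_i(s))+\operatorname{clip}_{[0,1]}\big(\hat\phi_i(s,a_i(s))^\top\hat w_i\big).$$
SWEEP returns $\bar y=\frac1N\sum_iy_i$ and the decision rule that plays $a_i(s)$ for a uniform $i$.

**Theorem 3.** Suppose Assumption 1 holds, the reward is sparse, and every $Q_h^\pi(s,\cdot)$ is concave. With exploratory resets, $H$ calls to SWEEP produce a policy with expected suboptimality at most $\epsilon$. The samples, MLE calls and time are $\operatorname{poly}(m,d,H,\Lambda,1/\epsilon,\log|\Phi||\Psi|)$.

## 5 CASE STUDY: R-MAX

R-max explores by giving poorly visited states the largest possible value. This suits our setting because it changes only the value function. An elliptical bonus on state-action pairs would generally destroy concavity.

### 5.1 Algorithm

The algorithm maintains two functions of the state. The *count* $\hat C_h$ sums the estimated state densities of past policies. The *envelope* $\hat\Omega_h$ is the pointwise maximum of sampled transition densities. A state is poorly visited when its envelope exceeds its count.

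> **Algorithm 1: R-max with a learned envelope**
>
> Input: upper bounds $U_h$ and parameters $\gamma,\zeta,J,M$. Let $\pi^0$ always play $0$, and set all $\hat C_h=\hat\Omega_h=0$.
>
> For $t=1,\dots,J$:
>
> 1. For each $h\in[H]$, call FIT on step-$h$ transitions of $\pi^{t-1}$ (with $Y=0$), and add $\hat p$ to $\hat C_{h+1}$. Put $W_h=\{\hat\Omega_h>\hat C_h\}$. Let $\nu_h$ be the law of $s_h$ under a uniform choice among $\pi^0,\dots,\pi^{t-1}$.
> 2. Set $\hat V_H=0$. For $h=H-1,\dots,0$, run SWEEP$(h,\nu_h,\hat V_{h+1}(s'))$ to obtain $\bar y$ and $\pi_h^t$. Set $\hat V_h=U_h$ on $W_h$ and $\hat V_h=\operatorname{clip}_{[0,U_h]}(\bar y)$ elsewhere.
> 3. For each $h\in[H]$, draw $M$ fresh independent pairs $(s,i)$ with $s\sim\nu_h$ and $i$ uniform on $[N]$. For each pair, replace $\hat\Omega_{h+1}$ by its maximum with $\hat T_i(\cdot\mid s,a_i(s))$ from this round's sweep at step $h$.
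>
> Output a uniform choice among $\pi^1,\dots,\pi^J$.

### 5.2 Concavity Assumption

**Assumption 2** (Concave backups). The learner knows functions $U_h:\mathcal S\to[0,1]$ with $V_h^*\le U_h$ and $U_H=0$. For all $h$ and $s$, we have $\sup_aR_h(s,a)\ge0$, and $\mathcal B_hV(s,\cdot)$ is concave whenever $0\le V\le U_{h+1}$.

**Using concave embeddings.** Suppose the reward is sparse and concave in $a$, and there is an absorbing failure state $\bot$ with zero reward. If $\phi_h^*$ is concave in $a$ and $\psi_h^*\ge0$ off $\bot$, Assumption 2 holds with $U_h=\mathbf 1\{s\ne\bot\}$ for $h<H$. Without the exception at $\bot$, the probabilities of every event and of its complement would both be concave, and hence affine.

**Using action costs.** Suppose $T_hV(s,\cdot)$ has an $L$-Lipschitz gradient for every $V:\mathcal S\to[0,1]$. Let $R_h=r_h-\frac L2\|a\|_2^2$, with $r$ sparse and concave in $a$. Then Assumption 2 holds with $U_h=1$ for $h<H$, and $B\le2+Lm/2$. The transitions themselves need not be concave.

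### 5.3 Bound for a Given Reward

**Theorem 4.** Under Assumptions 1 and 2, Algorithm 1 with suitable parameters returns a policy with expected suboptimality at most $\epsilon$. The numbers of episodes and MLE calls, and the running time, are
$$\operatorname{poly}\big(m,d,H,B,1/\epsilon,\log|\Phi||\Psi|\big).$$
Repetition gives an $\epsilon$-optimal policy with probability $1-\delta$, at an additional factor of $\operatorname{polylog}(1/\delta)$.

The difficulty is that applying Lemma 1 recursively to $Q^*$ multiplies errors by $P$ at every step. We split the next step's error in two. On states that our data cover relative to $\pi^*$, we propagate it along $\pi^*$ with no loss. We apply Lemma 1 only to the remainder, and the envelope shows that the queries rarely encounter it.

### 5.4 Bound for Reward-Agnostic Learning

**Theorem 5.** There is a family of MDPs with $H=2$, $d=2m+4$ and $\log|\Phi||\Psi|=O(m)$ that satisfies the concave embedding conditions of Section 5.2 and has the following property. Suppose a learner explores for $n$ episodes, then receives any sparse reward depending only on the state, and returns a $1/20$-optimal policy with probability at least $2/3$. If it does so in every member of the family, then $n\ge e^{m/8}/3$.

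A model that evaluates all policies and sparse rewards to within $1/40$ would give such a learner. FLAMBE's form of guarantee therefore needs exponentially many episodes on a class where Theorem 4 solves each individual task in polynomial time.

### 5.5 Discussion of Implementation

We count an evaluation of $\phi$, $\psi$, $R_h$ or $U_h$ as one operation. A sweep stores only its random draws and fitted parameters, and is evaluated at a new state by replaying its $N$ updates. The count and envelope are a sum and a maximum of polynomially many stored densities. Evaluating $\hat V_h$ therefore requires no recursion over later steps, and no sampling or planning oracle.

## 6 Conclusion

Concavity removes the curse of action dimension in low-rank MDPs when it holds for the optimistic value functions that exploration uses. Concavity of $Q^*$, or even of every $Q^\pi$, is insufficient online. The exponents in Theorem 4 are large, and we have not optimized them. We also do not know whether Theorem 2 can be strengthened to an exponential lower bound.

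## A PROOFS

The lower bounds hide a uniform vector $v\in\{\pm1\}^m$. For a threshold $\tau>0$, the *cap* is $\{a\in\mathcal A:\langle a,v\rangle>\tau\}$. By Hoeffding's inequality, an action chosen independently of $v$ lies in the cap with probability at most $q=e^{-m\tau^2/2}$.

In Theorems 1 and 2, the states are a start state, $2m$ *literals* $(i,\sigma)\in[m]\times\{\pm1\}$, and absorbing states win and lose. The start state and the literals are called *live*. The only reward is $R_{H-1}(s,a)=\mathbf 1\{s=\mathrm{win}\}$. The transition $T_{H-1}$ is irrelevant, and we let it send live states to lose.

### A.1 Proof of Theorem 1

**A concave extension.** Put $\lambda=4A+2\le5A$, $\kappa=\lambda^3$ and $\tau=1/(4\lambda^2)$. Then $q\le e^{-m/(20000A^4)}$. Define
$$S(a)=\frac1m\sum_iv_i\sin(\lambda a_i),\qquad F(a)=S(a)-\kappa|a|^2.$$
We have $F\le1$, and $F$ is concave because $2\kappa\ge\lambda^2$. Let
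$$\bar F(a)=\inf\big\{F(b)+\nabla F(b)^\top(a-b):\ b\in\mathcal A,\ \langle b,v\rangle\le\tau\big\}.$$
This function is concave, is at least $F$, and equals $F$ outside the cap. With $z_i=\lambda v_ib_i$,
$$F(b)+\nabla F(b)^\top(v-b)=\frac1m\sum_i\big(\sin z_i-z_i\cos z_i+\lambda\cos z_i+\lambda z_i^2\big)-2\kappa\langle b,v\rangle.$$
Each summand is at least $\lambda$, because $|\sin z-z\cos z|\le z^2/2$ and $\cos z\ge1-z^2/2$. Hence $\bar F(v)\ge\lambda-2\kappa\tau=2A+1$.

Set $c_{(i,\sigma)}=1+A(1+\sigma v_i)$ and $c_{\rm start}=2A+1$. For live $s$, let $G_s=\min(\bar F,c_s)$. Then $G_s$ is concave, has maximum $c_s$, is at least $F$, and equals $F$ outside the cap. In particular,
$$r_s(a)=\frac12+\frac{G_s(a)-S(a)}{2\kappa}$$
lies in $[0,1]$. Outside the cap it equals $(1-|a|^2)/2$, which does not depend on $v$.

**The MDP.** Let $\omega_h=(A^h+\frac A{A-1})^{-1}$ and $\eta_h=A\omega_h/(2\kappa)$. Since $1/\omega_{h+1}=A(1/\omega_h-1)$,
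$$(1-\omega_h)\eta_{h+1}=\frac{\omega_h}{2\kappa}.\tag{1}$$
At a step $h<H-2$, a live state $s$ moves:

- to win with probability $\omega_hr_s(a)$;
- to lose with probability $\omega_h(1-r_s(a))$;
- to $(i,\sigma)$ with probability $(1-\omega_h)(1+\sigma\sin\lambda a_i)/(2m)$.

At step $H-2$, the literal $(i,\sigma)$ moves to win with probability $\eta_{H-2}(1+\sigma v_i)\le A^{-H}$. All other mass from live states goes to lose.

We claim that $V_h^*(i,\sigma)=\text{const}+\eta_h\sigma v_i$ for $h\le H-2$. This holds at $h=H-2$. If it holds at $h+1$, the literals contribute $\text{const}+(1-\omega_h)\eta_{h+1}S(a)$ to $Q_h^*(s,a)$. By (1) the terms in $S$ cancel, leaving
$$Q_h^*(s,a)=\text{const}+\frac{\omega_h}{2\kappa}G_s(a),$$
with the same constant for all live $s$. Maximizing over $a$ proves the claim.

Since $\omega_0\ge1/3$, an initial action outside the cap loses at least $\omega_0A/\kappa\ge1/(375A^2)$. A $1/(750A^2)$-optimal policy must therefore play its first action in the cap with probability at least $1/2$.

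**Indistinguishability.** Let $\mathcal M_\circ$ be the MDP with $r_s(a)=(1-|a|^2)/2$ everywhere and no wins from live states at step $H-2$. Couple the learner's runs on $\mathcal M_\circ$ and on the MDP indexed by $v$. The run on $\mathcal M_\circ$ is independent of $v$. A union bound shows that the runs separate within $n$ calls with probability at most $n(q+A^{-H})$.

By Markov's inequality, the policy returned on $\mathcal M_\circ$ gives the cap initial mass at least $1/2$ with probability at most $2q$. Thus
$$\tfrac12\le n(q+A^{-H})+2q,$$
which gives the stated bound.

**The embedding.** Write $\delta_s$ for a point mass. For $h<H-2$ and live $s$,
$$T_h(\cdot\mid s,a)=\psi_\circ+G_s(a)\psi_G+\sum_i\sin(\lambda a_i)\psi_i,$$
where $\psi_\circ$ is a probability vector and
$$\psi_G=\frac{\omega_h}{2\kappa}(\delta_{\rm win}-\delta_{\rm lose}),\qquad \psi_i=\frac{1-\omega_h}{2m}(\delta_{(i,+)}-\delta_{(i,-)})-\frac{v_i}m\psi_G.$$
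The integrals of $V_{h+1}^*$ against $\psi_\circ$ and $\psi_G$ are nonnegative. Its integral against each $\psi_i$ is zero, by (1).

With $Z=2\lambda^2\sqrt m$, take the following pairs of coordinates of $(\phi,\psi)$, where $\phi$ vanishes on absorbing states:
$$\Big(\tfrac12,\,2\psi_\circ\Big),\quad\Big(\tfrac{G_s(a)}{4\kappa},\,4\kappa\psi_G\Big),\quad\Big(\tfrac{\sin\lambda a_i-\lambda^2a_i^2/2}{Z},\,Z\psi_i\Big),\quad\Big(-\tfrac{\lambda^2a_i^2}{2Z},\,-Z\psi_i\Big).$$
Add an indicator feature, paired with a point mass, for each absorbing state. All $2m+4$ features are concave, and $w_h^*\ge0$. Moreover, $\|\phi\|_2^2\le\frac14+\frac14+\frac12$ and $\|\int\psi g\|_2^2\le7+8\lambda^4\le d$.

At the last two steps, use the probabilities of win and lose as features, paired with point masses and padded with zeros. These do not depend on the action. ∎

### A.2 Proof of Theorem 2

Put $\theta=m^{-1/7}$ and $\tau=\theta^3$, so $q=\exp(-m^{1/7}/2)$. Let $H$ be the largest integer with $4000^H\le1/\theta$. Take $m$ large enough that $H\ge3$.

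**A reference kernel.** For $b\in[-4,4]^m$, define
$$\ell=\sqrt{\theta^2+|b|^2},\qquad z=b/\ell,\qquad \chi(b)=\int_0^{|b|}\arctan(r/\theta)\,dr\le2\pi.$$
Let $T^\circ(\cdot\mid b)$ give mass $\frac\theta{2m}(1+\frac{\sigma\sin z_i}{200})$ to $(i,\sigma)$, mass $\frac12-\frac{\chi(b)}{16}$ to win, and the rest to lose.

Consider any $V:\mathcal S\to[0,1]$ with $V(\mathrm{win})=1$ and $V(\mathrm{lose})=0$. Let $\bar V$ be its average over literals, and let $y_i=(V(i,+)-V(i,-))/2$. Its backup under $T^\circ$ is
$$f_V(b)=\frac12+\theta\bar V-\frac{\chi(b)}{16}+\frac\theta{200}S_y(b),\qquad S_y(b)=\frac1m\sum_iy_i\sin z_i.$$

We show that $f_V$ is concave. Differentiate along a direction $e$ with $|e|=1$. We have $|z|\le1$, $|\ell'|\le1$ and $0\le\ell''\le1/\ell$. Differentiating $b=\ell z$ gives $|z'|\le2/\ell$ and $|z''|\le5/\ell^2$. Therefore
$$|S_y''|\le|z'|^2+|z''|\le9/\ell^2.$$
The radial curvature of $\chi$ is $\theta/\ell^2$, and its tangential curvature is $\arctan(|b|/\theta)/|b|\ge\theta/\ell^2$. Concavity follows from $9/200<1/16$.

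**Tangent estimates.** For $b\in[-4,4]^m$ with $\langle b,v\rangle=\tau$, write
$$\mathcal Lg=g(b)+\nabla g(b)^\top(2v-b).$$
Along the direction $2v-b$,
$$z'=\frac{2v}\ell-\frac{\theta^2+2\tau}{\ell^2}\,z,\qquad\text{where }\frac{\theta^2+2\tau}{\ell^2}\le2.$$
Each coordinate of $z$ is at most $4/\theta$ in absolute value, so each coordinate of $z'$ is at most $10/\theta$. Hence
$$\mathcal LT^\circ((i,\sigma)\mid\cdot)\le\frac{2\theta+1/20}{2m}\le\frac1{8m}.\tag{2}$$
Since $\frac1m\sum_i\cos z_i\ge1-|z|^2/2\ge\frac12$, we also have $\mathcal LS_v\ge1/\ell-3$. Integration by parts gives
$$\mathcal L(-\chi)=\theta\log\frac\ell\theta-2\tau\frac{\arctan(|b|/\theta)}{|b|}\ge\theta\Big(1-\frac\theta\ell\Big)-\frac{2\tau}\theta.$$

**The MDP.** We construct the transitions backward. At step $H-2$, the literal $(i,\sigma)$ moves to win with probability $\theta(1+\sigma v_i)$, and all other mass from live states goes to lose. For $h<H-2$, suppose inductively that
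$$V_{h+1}^*(i,\sigma)=C+\eta\sigma v_i,\qquad \theta\,4000^{-(H-3-h)}\le\eta\le\theta.\tag{3}$$
Put $\beta=\eta/200$ and $k=\frac12+\theta C$. Then $20\theta^2\le\beta\le\theta/16$, and in particular $\tau\le\theta\beta$. The backup of $V_{h+1}^*$ under $T^\circ$ is $f^*=k-\chi/16+\theta\beta S_v$. The tangent estimates give
$$\mathcal Lf^*\ge k+\frac\theta{16}\Big(1-\frac\theta\ell\Big)-\frac\tau{8\theta}+\beta\Big(\frac\theta\ell-3\theta\Big)\ge k+\frac\beta2.\tag{4}$$

Let $\Theta$ give mass $1/(8m)$ to each literal, mass $k+\beta/2-C/4\in[\frac14,\frac34]$ to win, and the rest to lose. Then $\int\Theta V_{h+1}^*=k+\beta/2$. For $a$ in the cap, define
$$\alpha=\frac{\langle a,v\rangle-\tau}{2-\tau}\le\frac12,\qquad b=\frac{a-2\alpha v}{1-\alpha}.$$
Then $b\in[-4,4]^m$ and $\langle b,v\rangle=\tau$.

Call the start state and the literals $(i,v_i)$ *good*. At a good state, an action in the cap has transition $(1-\alpha)T^\circ(\cdot\mid b)+\alpha\Theta$. In all other cases a live state has transition $T^\circ(\cdot\mid a)$.

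**Concavity for every policy.** Let $V=V_{h+1}^\pi$. It is at most $V_{h+1}^*$ on literals and agrees with it on absorbing states. By (2), lowering the value of a literal can only increase $\mathcal Lf_V-\int\Theta V$. So (4) implies
$$\mathcal Lf_V\ge\int\Theta V.\tag{5}$$

At a good state, $Q_h^\pi$ equals $f_V$ outside the cap and $(1-\alpha)f_V(b)+\alpha\int\Theta V$ inside it. The latter is concave, being a perspective of $f_V$ composed with an affine map, plus an affine function. The two expressions agree on the boundary of the cap.

Along a line entering the cap, the derivative jumps by $\alpha'(\int\Theta V-\mathcal Lf_V)$, where $\alpha'>0$. By (5) this jump is nonpositive, so $Q_h^\pi$ is concave. At every other state it is $f_V$ or a constant.

**The induction step.** Everywhere $f^*\le k+\theta\beta$, and $f^*(0)=k$. Thus literals that are not good have a common optimal value in $[k,k+\theta\beta]$. Good states have a common optimal value of at most $k+\beta/2$.

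At $a=v$ we have $\alpha\ge1/3$ and $b=\tau v$, and $f^*(\tau v)\ge k-\tau$. Good states therefore have value at least
$$k+\beta/6-\tau\ge k+\theta\beta+\beta/10.$$
Half the difference between the two values lies in $[\beta/20,\beta/4]\subseteq[\eta/4000,\theta]$. This proves (3) one step earlier.

**Indistinguishability.** The same estimate at $h=0$ shows that an initial action outside the cap loses at least $\beta/10\ge2\theta^2$. So a $\theta^2$-optimal policy starts in the cap with probability at least $1/2$.

Let $\mathcal M_\circ$ use $T^\circ$ at all live states before step $H-2$, and then send them to lose. An episode in $\mathcal M_\circ$ is live at step $H-2$ with probability $\theta^{H-2}$. The coupling from Section A.1, applied to $n$ episodes, gives
$$\tfrac12\le n(Hq+\theta^{H-2})+2q.$$
Hence $n\ge m^{c\log m}$ for large $m$.

Finally, take $\phi_h^*(s,a)$ to be the vector of transition probabilities and $\psi_h^*$ the vector of state indicators. This verifies Assumption 1. ∎

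### A.3 Proof of Lemma 1

Let $x\in(1-\gamma)\mathcal A$ and $u\in\mathcal A$. The point $x+\gamma^2u$ is a convex combination of $x$ and $x+\gamma u\in\mathcal A$, with weight $\gamma$ on the latter. Thus
$$f(x+\gamma^2u)\ge f(x)-2B\gamma.$$
Let $F(x)$ be the average of $f(x+\gamma^2u)$ over uniform $u\in\mathcal A$. It is concave, and $f-2B\gamma\le F\le f$ by the last display and Jensen's inequality.

Since $f$ is continuous in the interior of $\mathcal A$, differentiating the integral gives
$$\nabla F(x_i)=m\gamma^{-2}\,\mathbb E[\sigma_if(a_i)\mathbf e_{j_i}\mid\text{past}],$$
where $\mathbf e_j$ is a coordinate vector.

Fix $a\in\mathcal A$ and let $x=(1-\gamma)a$. Telescoping $\|x_i-x\|_2^2$, as in Zinkevich (2003), gives
$$\sum_i\sigma_iy_i(x-x_i)_{j_i}\le B\sqrt{mN}.$$
Replacing each $y_i$ by $f(a_i)$ changes this sum by at most $2N\operatorname{err}(f)$. Concavity of $F$ now yields
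$$\mathbb E\Big[F(x)-\frac1N\sum_iF(x_i)\Big]\le B\gamma+2m\gamma^{-2}\,\mathbb E\operatorname{err}(f).$$
Also $F(x)\ge f(a)-4B\gamma$ and $f(a_i)\ge F(x_i)-2B\gamma$. Take the supremum over $a$ and add $\mathbb E\operatorname{err}(f)$. ∎

### A.4 Proof of Lemma 2

Split the tuples into two halves of size $n$, and compute the MLE on the first. We use the following bound (Agarwal et al., 2020, Theorem 21). For a finite class $\mathcal F$ of conditional densities containing the truth, with probability $1-\delta$ the MLE satisfies
$$\mathbb E_{\mathcal D}\|\hat T-T_h\|_1^2\le C\log(|\mathcal F|/\delta)/n,$$
where $C$ is absolute. Integrating the tail bounds the expectation of the left side by $\varepsilon_n=O(\log(2|\Phi||\Psi|)/n)$.

On the second half, run averaged projected stochastic gradient descent on $(\hat\phi^\top w-Y)^2$ over $\|w\|_2\le\sqrt d$. Gradients have norm at most $4\sqrt d$, so the expected excess risk is at most $4d/\sqrt n$. The feasible vector $w=\int\hat\psi V$ satisfies $|\hat\phi^\top w-T_hV|\le\|\hat T-T_h\|_1$. The expected squared prediction error is therefore at most $\varepsilon_n+4d/\sqrt n$.

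Let $\hat p$ average $\hat T(\cdot\mid s,a)$ over the second half. The normalization implies $\int|x^\top\psi_h^*|\le2\sqrt d\,\|x\|_2$ for every $x$. Apply this to the error in the empirical mean of $\phi_h^*$. The expected $L_1$ error of $\hat p$ is then at most $\sqrt{\varepsilon_n}+2\sqrt{d/n}$. The stated sample size makes all three expected errors at most $\zeta$. ∎

### A.5 Proof of Theorem 3

For $h=H-1,\dots,0$, obtain $\hat\pi_h$ from SWEEP$(h,\nu_h,Y)$. Here $Y$ is the return from $s'$ under the later decision rules already constructed. Conditional on those rules, $Q_h^{\hat\pi}(s,\cdot)$ is a fixed concave function for each $s$.

The performance difference identity, followed by Lemmas 1 and 2, gives
$$\mathbb E[V(\pi^*)-V(\hat\pi)]\le\sum_h\mathbb E\int p_h^*(s)\operatorname{gap}\big(Q_h^{\hat\pi}(s,\cdot)\big)\le H(7B\gamma+P\Lambda\zeta).$$
Since $B\le2$, it suffices to take $\gamma=\epsilon/(28H)$ and $\zeta=\epsilon/(2HP\Lambda)$. ∎

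### A.6 Proof of Theorem 4

Let $\epsilon\in(0,1)$, put $D=2d^{3/2}$, and choose
$$\gamma=\frac\epsilon{56HBD},\qquad \Lambda=\Big\lceil\frac{4HP}\epsilon\Big\rceil,\qquad J=\Big\lceil\frac{4HD(4P+14B)}\epsilon\Big\rceil,$$
$$M=\Lambda J,\qquad\zeta=\frac\epsilon{16HPMJ}.$$

Define the true envelope by $\Omega_0=\rho$ and $\Omega_{h+1}(s)=\|\psi_h^*(s)\|_1$. The normalization gives $\int\Omega_h\le D$ and $T_h(\cdot\mid s,a)\le\Omega_{h+1}$. Hence $p_h^\pi\le\Omega_h$ for all $\pi$.

In round $t$, let $C_h=\sum_{j<t}p_h^{\pi^j}=t\nu_h$ be the true count, and let $K_h=\{\Omega_h\le C_h\}$. For $h\ge1$, Lemma 2 gives $\mathbb E\|\hat C_h-C_h\|_1\le J\zeta$. We suppress the round index when it is clear. Within a round, $\hat\Omega_h$ denotes the envelope before its update.

**Step 1: the learned envelope has bounded mass.** Imagine that the state densities of $\pi^J$ are also estimated. Let $\bar\Omega_h$ be the pointwise maximum of $\Omega_h$ and all densities ever entered into $\hat\Omega_h$ or $\hat C_h$. There are at most $3JM$ of these. Each is within expected $L_1$ distance $\zeta$ of a density bounded by $\Omega_h$. Therefore
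$$\mathbb E\int\bar\Omega_h\le D+3JM\zeta\le2D.\tag{6}$$

**Step 2: poorly visited states are rarely reached.** Any numbers $0\le b_t\le b$ satisfy
$$\sum_tb_t\,\mathbf 1\Big\{\sum_{j<t}b_j<b\Big\}\le2b.$$
Applied pointwise to the true densities, this gives $\sum_t\int_{K_h^c}p_h^{\pi^t}\le2D$.

For $h\ge1$, apply it also to the estimated densities, using $W_h\subseteq\{\hat C_h<\bar\Omega_h\}$. With (6), this gives $\mathbb E\sum_t\int_{W_h}p_h^{\pi^t}\le4D+J\zeta\le5D$. Since $W_0$ is empty, for every $h\in[H]$ we have
$$\mathbb E\sum_t\int_{W_h\cup K_h^c}p_h^{\pi^t}\le7D.\tag{7}$$

**Step 3: the policy nearly attains its estimated value.** Fix a round and a step $h$. Let $f_s=\mathcal B_h\hat V_{h+1}(s,\cdot)$, which is concave by Assumption 2. Put $\bar f_h(s)=\frac1N\sum_if_s(a_i(s))$. Telescoping along $\pi^t$ gives
$$\int\rho\hat V_0-V(\pi^t)=\sum_h\int p_h^{\pi^t}(\hat V_h-\bar f_h).$$

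We always have $\hat V_h-\bar f_h\le2B$. Outside $W_h$, since $\sup f_s\ge0$,
$$\hat V_h(s)\le\bar y(s)_+\le\sup f_s+\operatorname{err}(f_s),$$
so $\hat V_h(s)-\bar f_h(s)\le\operatorname{gap}(f_s)$.

On $K_h$, bound $p_h^{\pi^t}$ by $\Omega_h$. The measure $\Omega_h\mathbf 1_{K_h}$ is fixed before the sweep, has mass at most $D$, and is at most $J\nu_h$. Lemmas 1 and 2 therefore bound the expected integral of $\operatorname{gap}(f_s)$ against it by $7B\gamma D+PJ\zeta$. Using (7) on the remaining states,
$$\frac1J\,\mathbb E\sum_t\Big[\int\rho\hat V_0-V(\pi^t)\Big]\le H\Big(7B\gamma D+PJ\zeta+\frac{14BD}J\Big).\tag{8}$$

**Step 4: the estimated value is nearly optimistic.** In a fixed round, define
$$\Delta_h=(V_h^*-\hat V_h)_+,\qquad\Gamma_h=\{p_h^*\le\Lambda C_h\},\qquad \tilde p_h=p_h^*\mathbf 1_{\Gamma_h},\qquad X_h=\int\tilde p_h\Delta_h.$$
The measure $\tilde p_h$ is fixed before the sweeps, has mass at most one, and is at most $M\nu_h$. Also $X_H=0$. Since $\tilde p_0=\rho$, we have $V(\pi^*)-\int\rho\hat V_0\le X_0$.

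Consider the function
$$V'=\hat V_{h+1}+\Delta_{h+1}\mathbf 1_{\Gamma_{h+1}^c}.$$
It lies between $0$ and $U_{h+1}$ and is fixed before the sweep at step $h$. Hence Lemma 1 applies to $f_s'=\mathcal B_hV'(s,\cdot)$.

Because $V_h^*\le U_h$, we have $\Delta_h\le(V_h^*-\bar y)_+$. Moreover, $V_{h+1}^*\le V'+\Delta_{h+1}\mathbf 1_{\Gamma_{h+1}}$ and $(\sup f_s'-\bar y(s))_+\le\operatorname{gap}(f_s')$. It follows that
$$\Delta_h(s)\le\operatorname{gap}(f_s')+T_h(\Delta_{h+1}\mathbf 1_{\Gamma_{h+1}})(s,\pi_h^*(s)).$$
Integrating against $\tilde p_h\le p_h^*$ and applying Lemma 1,
$$\mathbb EX_h\le\mathbb EX_{h+1}+7B\gamma+P\,\mathbb E\int\tilde p_h(s)\operatorname{err}(f_s').\tag{9}$$

It remains to bound the last term. Since $\Delta_{h+1}$ vanishes on $W_{h+1}$, we have $0\le V'-\hat V_{h+1}\le\mathbf 1_Z$, where $Z=\Gamma_{h+1}^c\setminus W_{h+1}$. Define the excess mass
$$\xi(s,i)=\int\big(\hat T_i(\cdot\mid s,a_i(s))-\hat\Omega_{h+1}\big)_+\in[0,1].$$
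Evaluating both kernels at $(s,a_i(s))$,
$$|y_i(s)-f_s'(a_i(s))|\le|y_i(s)-f_s(a_i(s))|+\|\hat T_i-T_h\|_1+\xi(s,i)+\int_Z\hat\Omega_{h+1}.$$

On $Z$ we have $\hat\Omega_{h+1}\le\hat C_{h+1}$ and $C_{h+1}<p_{h+1}^*/\Lambda$. So the last integral has expectation at most $1/\Lambda+J\zeta$. By Lemma 2, each of the first two terms has expected integral against $\tilde p_h$ at most $M\zeta$. Writing $\bar\xi_h=\frac1N\sum_i\int\tilde p_h(s)\xi(s,i)$, we obtain
$$\mathbb E\int\tilde p_h(s)\operatorname{err}(f_s')\le3M\zeta+\frac1\Lambda+\mathbb E\bar\xi_h.\tag{10}$$

**Step 5: excess mass enlarges the envelope.** The envelope update increases $\int\hat\Omega_{h+1}$ by at least the largest value of $\xi$ among its $M$ samples. Condition on everything before this update.

For $u\in[0,1]$, let $x_u$ be the probability that one sample has $\xi>u$. The largest value exceeds $u$ with probability
$$1-(1-x_u)^M\ge\tfrac12\min(1,Mx_u).$$
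This is at least half the measure of $\{\xi>u\}$ under the product of $\tilde p_h$ and the uniform law on $[N]$. Integrating over $u$, the expected increase is at least $\bar\xi_h/2$. Thus (6) implies $\mathbb E\sum_t\bar\xi_h\le4D$.

**Final steps.** Sum (9) over $h$, substitute (10), average over rounds, and add (8). This gives
$$\frac1J\,\mathbb E\sum_t[V(\pi^*)-V(\pi^t)]\le H\Big(14B\gamma D+\frac P\Lambda+4PM\zeta+\frac{(4P+14B)D}J\Big)\le\epsilon,$$
because each of the four terms contributes at most $\epsilon/4$.

The algorithm makes $JH(N+1)$ calls to FIT and uses $JHM$ further episodes. All these quantities are polynomial, and Section 5.5 accounts for the running time.

For the high-probability claim, run the algorithm $\lceil\log_2(2/\delta)\rceil$ times at accuracy $\epsilon/4$. By Markov's inequality, some output is $\epsilon/2$-optimal with probability at least $1-\delta/2$. Returns lie in $[-HB,HB]$, so polynomially many rollouts evaluate all outputs to within $\epsilon/4$ with probability $1-\delta/2$. Return the output with the best estimate. ∎

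### A.7 Proof of Theorem 5

The states are a start state, the $2m$ literals and $\bot$. From the start state, let
$$T_0((i,\sigma)\mid a)=\frac{2+\sigma a_i-k(a)}{4m},$$
with the remaining mass on $\bot$. All other transitions lead to $\bot$. In $\mathcal M_\circ$ take $k=0$, and in $\mathcal M_v$ take $k(a)=2(\langle a,v\rangle-\frac12)_+\in[0,1]$.

Use these $2m$ concave probabilities as features, paired with $\delta_{(i,\sigma)}-\delta_\bot$. Add the constant feature $\frac12$, paired with $2\delta_\bot$, and pad with zeros to dimension $2m+4$. Definition 1 and the conditions of Section 5.2 then hold.

Consider the reward $R_1(i,\sigma)=\mathbf 1\{\sigma=v_i\}$, with all other rewards zero. An initial action has value $(2+\langle a,v\rangle-k(a))/4$. The optimal values are $3/4$ in $\mathcal M_\circ$ and $5/8$ in $\mathcal M_v$, while the two values of any action sum to at most $5/4$. So the two suboptimalities of any policy sum to at least $1/8$, and no policy is $1/20$-optimal in both MDPs.

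For every $v$, the exploration data in $\mathcal M_\circ$ and $\mathcal M_v$ must therefore differ by at least $1/3$ in total variation. The MDPs differ only on the cap with $\tau=1/2$. By the coupling in Section A.1, this distance averages at most $ne^{-m/8}$ over $v$. Hence $n\ge e^{m/8}/3$. ∎
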